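# Bounds on the Variation of Nested Bregman Projections and Parallel Extragradient Iterates in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study successive Bregman projections onto decreasing closed convex sets with a common point, the last step of the parallel extragradient method of Moradlou, Jouymandi and Akhavan Ghassabzade. In a $p$-uniformly convex and uniformly smooth space, the step lengths are $p$-summable. We show that in dimension $d$ the iterates have finite $\alpha$-variation for every $\alpha>p(1-\frac{2}{d+3})$. For every $p\ge2$ and all large $d$, we then construct such a space and such projections whose steps are not $\alpha$-summable for $\alpha=p(1-Cd^{-1/3})$. In the same space, the parallel extragradient iterates for a suitable convex minimization problem have infinite $\alpha$-variation. Hence no exponent below $p$ is valid in all finite dimensional spaces of this class. The norms can be given any power type of smoothness below $2$, with $C$ depending on that type.

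*2020 Mathematics Subject Classification.* 47J25, 46B20, 52A41, 90C25.

*Key words and phrases.* Bregman projection, multiple-sets split equilibrium problem, parallel extragradient method, self-contracted sequence, variation.

## 1. Introduction

Let $A\colon E_1\to E_2$ be a bounded linear operator between real Banach spaces. Let $f_i$ and $g_j$ be finitely many equilibrium bifunctions on closed convex sets $C_i\subseteq E_1$ and $Q_j\subseteq E_2$. The multiple-sets split equilibrium problem asks for $x^*\in\bigcap_iC_i$ with $Ax^*\in\bigcap_jQ_j$ such that, for all $i$ and $j$,
$$f_i(x^*,y)\ge0\quad\forall\,y\in C_i,\qquad g_j(Ax^*,w)\ge0\quad\forall\,w\in Q_j.$$

Moradlou, Jouymandi and Akhavan Ghassabzade [14] proposed a parallel extragradient method for this problem in $p$-uniformly convex and uniformly smooth spaces. Each iteration ends with a Bregman projection of the current point,
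$$x_{n+1}=\Pi_{D_n}x_n,\qquad D_0\supseteq D_1\supseteq\cdots,\qquad \bigcap_nD_n\neq\emptyset,\tag{1.1}$$
where the sets $D_n$ are closed and convex. Their convergence proof uses the estimate
$$\tau\|x_n-x_m\|\le\Delta(x_n,x^*)-\Delta(x_m,x^*),\qquad n\le m,\tag{1.2}$$
in which $\Delta$ is the Bregman distance. It is obtained by adding up the case $m=n+1$ [14, (3.21)]. However, the inequalities quoted for that case give it only with $\|x_n-x_{n+1}\|^p$ on the left. What they yield is
$$\sum_n\|x_{n+1}-x_n\|^p<\infty.\tag{1.3}$$

We ask how far this exponent can be lowered. For $\alpha>0$, define the $\alpha$-variation
$$V_\alpha(\{x_n\})=\sup\Big\{\sum_k\|x_{n_{k+1}}-x_{n_k}\|^\alpha:\ n_0<n_1<\cdots\Big\}.$$
It is finite if and only if $\|x_n-x_m\|^\alpha\le\Phi_n-\Phi_m$ for all $n\le m$ and some nonnegative sequence $\{\Phi_n\}$; one can take for $\Phi_n$ the variation of the tail. So $V_\alpha$ decides whether any estimate of the form (1.2) holds with exponent $\alpha$.

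In $\ell_p$, (1.3) is sharp for a simple reason: the projections can delete one coordinate at a time. Finite dimensional Euclidean spaces behave very differently. There, the sequences (1.1) are self-contracted and have finite length, by the work of Manselli and Pucci [13] and of Daniilidis, David, Durand-Cartagena and Lemenant [7]; see [4] for other algorithms with this property. Stepanov and Teplitskaya [16] proved finite length for bounded curves that are self-contracted for the distance of any norm on $\mathbb R^d$. Daniilidis, Deville and Durand-Cartagena [8] showed that a weaker cone condition allows infinite length. For Bregman methods, Chen, Fan and So [6] obtained finite length for separable kernels under a Kurdyka–Łojasiewicz-type condition. Bolte and Pauwels [5] constructed a nonconvergent mirror descent sequence, using the boundary of the domain of the kernel. The kernel $\|\cdot\|^p/p$ has no such boundary.

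In this paper, motivated by (1.2), we show that finite dimension gives only a small improvement of (1.3) for general norms. Let $\alpha(p,d)$ be the infimum of those $\alpha$ for which every sequence (1.1), in every $d$-dimensional $p$-uniformly convex and uniformly smooth space, has finite $\alpha$-variation. Theorems 3.2 and 4.6 give, for every $p\ge2$,
$$\frac{2}{d+3}\le1-\frac{\alpha(p,d)}{p}\le\frac{C}{d^{1/3}},\tag{1.4}$$
with an absolute constant $C$. The same bounds hold if the variation is replaced by the sum over consecutive steps. In particular, for $p=2$ the worst exponent tends to $2$ with the dimension, although exponent $1$ is valid in every Euclidean space. Theorem 4.8 shows that the lower bound on the variation exponent also holds for the method of [14] and for the Bregman proximal point method, applied to unconstrained convex minimization.

Our examples start from long polygons in which a hyperplane through each point separates the past from the future with a margin. Sequences separated in this way go back to James [10], and our polygons are related to vertical curves in Heisenberg groups [2]. We build them from the known low rank approximation of the comparison matrix [1], by a formula that reuses the same coordinates at all scales. We then run several polygons in separate coordinates at very different speeds, which keeps the norm $p$-uniformly convex.

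## 2. Preliminaries

Throughout, $p\ge2$ and $E$ is a finite dimensional real normed space which is uniformly smooth and $p$-uniformly convex. The latter means that its modulus of convexity is at least $c\epsilon^p$. We say that $E$ has *smoothness of power type* $\beta$ if its modulus of smoothness is at most $Ct^\beta$. Euclidean norms are denoted by $|\cdot|$, and the positive constants $c,C$ may change from line to line.

Put $h=\|\cdot\|^p/p$. The duality mapping $J=\nabla h$ is a homeomorphism of $E$ onto $E^*$. With the order of arguments used in [14], the Bregman distance is
$$\Delta(x,y)=h(y)-h(x)-\langle y-x,Jx\rangle .$$
For fixed $y$, it is a convex function of $Jx$. For some $\tau>0$ and all $x,y,z\in E$, we have (see [14, 15])
$$\Delta(x,y)=\Delta(x,z)+\Delta(z,y)+\langle z-y,Jx-Jz\rangle,\tag{2.1}$$
$$\Delta(x,y)\ge\tau\|x-y\|^p.\tag{2.2}$$
For a nonempty closed convex set $D$, the Bregman projection $\Pi_Dx$ is the minimizer of $\Delta(x,\cdot)$ on $D$.

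**Lemma 2.1.** [15] *Let $z\in D$. Then $z=\Pi_Dx$ if and only if $\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in D$. In this case $\Delta(z,y)\le\Delta(x,y)-\Delta(x,z)$ for all $y\in D$.*

**Lemma 2.2.** [11] *For every convex body $P\subseteq\mathbb R^d$, there are a point $z$ and an ellipsoid $B$ centered at $0$ such that $z+B\subseteq P\subseteq z+dB$.*

**Lemma 2.3.** [12] *Given $n\ge2$ unit vectors in a Euclidean space and $0<\epsilon<1$, there is a linear map into a Euclidean space of dimension at most $C\epsilon^{-2}\log n$ which changes their inner products by at most $\epsilon$.*

A *polygon* is a continuous map on an interval $[0,N]$ which is affine on each *edge* $[j-1,j]$. We write $\omega(t)=\min\{|t|,1\}$.

## 3. An upper bound for the variation

We call $\{x_n\}$ *$\Delta$-self-contracted* if $\Delta(x_j,x_m)\le\Delta(x_i,x_m)$ whenever $i\le j\le m$.

**Lemma 3.1.** *Every sequence (1.1) is bounded and $\Delta$-self-contracted.*

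*Proof.* By Lemma 2.1, $\Delta(x_{n+1},y)\le\Delta(x_n,y)$ for $y\in D_n$. Taking $y\in\bigcap_nD_n$ and using (2.2) gives boundedness. Taking $y=x_m$ with $m>n$ gives the second assertion. □

**Theorem 3.2.** *Suppose that $\dim E=d$ and that $\{x_n\}$ is bounded and $\Delta$-self-contracted. Let $0<\epsilon\le1/2$, and let $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ satisfy $\|x_{i_k}-x_{j_k}\|\ge\epsilon$ for all $k$. Then*
$$N\le C\epsilon^{-p(d+1)/(d+3)}\log(1/\epsilon),$$
*where $C$ depends only on $E$, $p$ and $\sup_n\|x_n\|$. Consequently, $V_\alpha(\{x_n\})<\infty$ for all $\alpha>p(d+1)/(d+3)$.*

*Proof.* Put $e=\tau\epsilon^p$ and $i_{N+1}=j_N$, and define
$$F_k=\operatorname{conv}\{x_m:i_k\le m\le j_N\},\qquad \psi_k(z)=\Delta(x_{i_k},z)-\Delta(x_{j_k},z).$$
The functions $\psi_k$ are affine, with uniformly bounded gradients. We have $\psi_k\ge0$ on $F_{k+1}$, while $\psi_k(x_{i_k})\le-e$ by (2.2). If $z\in F_b$, then $\Delta(x_n,z)$ is nonincreasing for $n\le i_b$. Hence
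$$\sum_{k<b}\psi_k(z)\le\Delta(x_{i_1},z)\le C,\qquad z\in F_b.\tag{3.1}$$
Let $P_k$ be the closed $e$-neighborhood of $F_k$ in $E$. Then
$$\min_{P_k}\psi_k\le\min_{P_{k+1}}\psi_k-e,\qquad \min_{P_{k+1}}\psi_k\ge-Ce.\tag{3.2}$$

The volumes of the decreasing sets $P_k$ lie between $ce^d$ and $C$. So $\{1,\dots,N+1\}$ splits into at most $C\log(1/\epsilon)$ intervals $\{a,\dots,b\}$ with $\operatorname{vol}P_a\le2\operatorname{vol}P_b$. Fix such an interval with $n=b-a\ge1$.

Apply Lemma 2.2 to $P_b$, obtaining $z$ and $B$, and use the Euclidean structure with unit ball $B$. The convex body $P_a$ contains $z+B$ and has volume at most $2d^d\operatorname{vol}B$. Its diameter is therefore bounded in terms of $d$. Let $w_k>0$ be the norm of the linear part of $\psi_k$ in this structure. For $a\le k<b$ we have $z+B\subseteq P_{k+1}$, so (3.2) gives $w_k\le\psi_k(z)+Ce$. Since $z$ is within distance $e$ of $F_b$ in $E$, (3.1) implies
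$$\sum_{k=a}^{b-1}w_k\le C(1+ne).\tag{3.3}$$

Let $v_k$ minimize $\psi_k$ on $P_k$. By (3.2), the cap
$$\{u\in v_k+B:\ \psi_k(u)<\psi_k(v_k)-w_k+e\}$$
lies in $(P_k+B)\setminus(P_{k+1}+B)$, and $e/w_k\le\operatorname{diam}P_a$. Its volume is thus at least $c(e/w_k)^{(d+1)/2}$. These caps are disjoint subsets of $P_a+B$, so $\sum_{k=a}^{b-1}(e/w_k)^{(d+1)/2}\le C$. Jensen's inequality and (3.3) now give
$$n^{2/(d+1)}\,ne\le C(1+ne).$$
If $ne\ge1$, then $n\le C$. Otherwise $n\le Ce^{-(d+1)/(d+3)}$. Adding over the intervals proves the bound on $N$. The last assertion follows by grouping the increments of a subsequence according to their dyadic sizes. □

*Remark* 3.3. Under the hypotheses of [14, Theorem 3.10], the sets $D_n$ of the parallel extragradient method contain the solution set [14, proof of Lemma 3.8]. So Theorem 3.2 applies to that method whenever $\dim E_1=d$, with no restriction on $\dim E_2$.

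## 4. Finite dimensional examples

In this section we fix $\beta\in(1,2)$ and put $\mu=\beta/2$.

### 4.1. Polygons and norms

The first lemma is an antisymmetric form of the known approximate rank bound for the comparison matrix; see [1].

**Lemma 4.1.** *Let $\ell\ge1$ and $k=2^\ell$. There are $m\le C\ell^3$, an antisymmetric $m\times m$ matrix $\Omega$ and $v_1,\dots,v_k\in\mathbb R^m$ such that $\frac12\le\langle\Omega v_a,v_b\rangle\le1$ for $a<b$.*

*Proof.* Regard $1,\dots,k$ as the ordered leaves of a binary tree of depth $\ell$. Assign two coordinates to each internal node. At an ancestor of $a$, let the coordinates of $u_a$ and $u_a'$ be $(1,0)$ and $(0,-1)$ if $a$ lies in the left subtree, and $(0,1)$ and $(1,0)$ otherwise. All remaining coordinates are zero. Then $|u_a|^2=|u'_a|^2=\ell$ and $\langle u_a,u_b'\rangle=\operatorname{sgn}(b-a)$.

Lemma 2.3 with $\epsilon=1/(4\ell)$ gives a map $T$ into dimension at most $C\ell^3$ which changes these products by at most $1/4$. Take $v_a=(Tu_a,Tu'_a)$ and
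$$\langle\Omega(x,x'),(y,y')\rangle=\tfrac25\big(\langle x,y'\rangle-\langle x',y\rangle\big).\qquad\square$$

Fix these data for the next two lemmas, in which constants may depend on them. Define the convex cone
$$W=\{(F,y)\in\mathbb R\times\mathbb R^m:\ F\ge\max_a|\langle\Omega v_a,y\rangle|\}.$$
Its interior contains $(1,0)$.

**Lemma 4.2.** *There is $M\ge1$ with the following property. For $n\ge1$, put $\Lambda=k^n+3$ and $S=400^{-n}/8$. There is a polygon $x=(F,y)\colon[0,\Lambda]\to\mathbb R\times\mathbb R^m$ such that, with $\nu=(1,\Omega y)$:*

(i) *$|x|,|x'|,|\nu|,|\nu'|\le M$;*

(ii) *the first two vertices are $(-2,0),(-1,0)$, the last two are $(1,0),(2,0)$, and $|F|\le1/2$ on $[2,\Lambda-2]$;*

(iii) *$x(t)\in(x(0)+W)\cap(x(\Lambda)-W)$, and $\langle\nu(t),\cdot\rangle\ge0$ on $W$;*

(iv) *$\operatorname{sgn}(s-t)\langle\nu(t),x(s)-x(t)\rangle\ge S\,\omega(s-t)$ for all $s,t$.*

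*Proof.* Put $w=1/20$ and $G(a,b)=\langle\Omega v_a,v_b\rangle$. For a word $\sigma\in\{1,\dots,k\}^n$, define $x_\sigma=(F_\sigma,y_\sigma)$ by
$$y_\sigma=\sum_{i=1}^nw^iv_{\sigma_i},\qquad F_\sigma=-\sum_{i<j}w^{i+j}G(\sigma_i,\sigma_j).$$
List these points lexicographically and add the four vertices in (ii). Since $|G|\le1$ and $\sum_iw^i\le1/19$, assertions (i)–(iii) hold.

The function
$$R\big((F,y),(\tilde F,\tilde y)\big)=\tilde F-F+\langle\Omega y,\tilde y\rangle$$
is antisymmetric and affine in each argument, and $R(x(t),x(s))=\langle\nu(t),x(s)-x(t)\rangle$. For two words $\sigma,\pi$,
$$R(x_\sigma,x_\pi)=\sum_iw^{2i}G(\sigma_i,\pi_i)+\sum_{i<j}w^{i+j}\big[G(\sigma_i,\pi_j)-G(\pi_i,\pi_j)+G(\sigma_j,\pi_i)+G(\sigma_i,\sigma_j)\big].$$
Every term with $\sigma_i=\pi_i$ vanishes. If $\sigma$ precedes $\pi$ and they first differ at position $r$, it follows that
$$R(x_\sigma,x_\pi)\ge w^{2r}\Big(\frac12-2\big((1-w)^{-2}-1\big)\Big)\ge\frac{w^{2n}}4=2S.$$
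If one of two vertices has $y=0$, then $R$ is the difference of their first coordinates. Thus $R(x(i),x(j))\ge2S$ for all integers $i<j$.

Let $t<s$. If both lie in $[i,i+1]$, then $R(x(t),x(s))=(s-t)R(x(i),x(i+1))$. Otherwise write $t=i+\lambda$ and $s=j+\lambda'$ with $i<j$ and $\lambda,\lambda'\in[0,1]$. Then $R(x(t),x(s))$ is a convex combination of four values of $R$ at vertices. They are at least $2S$, except that one is zero when $j=i+1$. In that case the other three have total weight $1-\lambda(1-\lambda')\ge(s-t)/2$. This proves (iv). □

We next construct a convex function whose gradient moves approximately in the direction $\nu$ along the polygon. Put
$$\theta=\frac{\log k}{\log(400^9k)},\qquad\text{so that}\qquad1-\theta\le\frac{78}{\ell}.\tag{4.1}$$

**Lemma 4.3.** *Let $\delta>0$. For every sufficiently small $e>0$, there are $\rho\in(0,\delta)$, an odd integer $N$, a polygon $X\colon[0,N]\to\mathbb R^{1+m}$ from $(-2\rho,0)$ to $(2\rho,0)$ and a $C^\infty$ convex function $g$ on $\mathbb R^{1+m}$ such that, with $\Xi=X+\nabla g\circ X$:*

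(i) *if $t,\tilde t$ lie in one edge and $\Xi'$ is taken along that edge, then for all $s$*
$$\operatorname{sgn}(s-t)\langle\Xi'(\tilde t),X(s)-X(t)\rangle\ge e\,\omega(s-t);$$

(ii) *$k^{-1}e^{-\theta(1-\mu)}\le N\le\delta e^{\mu-1}$ and $N\rho|\Xi'|\le\delta e^\mu$;*

(iii) *$|\nabla g|\le\delta$ and $|\nabla g(z)-\nabla g(z')|\le\delta|z-z'|^{\beta-1}$;*

(iv) *$|X|\le M\rho$ and $X$ takes values in $(X(0)+W)\cap(X(N)-W)$. The function $g$ vanishes on $X(0)+(\rho/4,0)-W$ and is affine on $X(N)-(\rho/4,0)+W$.*

*Proof.* Let $n$ be the largest integer with $(400^9k)^n\le e^{\mu-1}$, and apply Lemma 4.2. As $e\to0$, we have $S\to0$ and
$$\eta:=\Lambda S^{-8}e^{1-\mu}\le C\,400^{-n}\to0.$$
Choose a $C^\infty$ function $\Psi$ which vanishes on $(-\infty,-S^3]$ and whose second derivative is supported in $[-S^3,S^3]$, takes values in $[0,S^{-3}]$, and equals $S^{-3}$ on $[-S^3/2,S^3/2]$. Define
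$$g_0(z)=S^{-3}\int_{1/2}^{\Lambda-1/2}\Psi\big(\langle\nu(u),z-x(u)\rangle\big)\,du .$$
This function is smooth and convex, and
$$|\nabla g_0|\le2M\Lambda S^{-3},\qquad\|\nabla^2g_0\|\le M^2\Lambda S^{-6}.\tag{4.2}$$

Put $\xi=x+\nabla g_0\circ x$. Let $t,\tilde t$ lie in one edge of $x$, with $|t-\tilde t|\le S^2$. Writing $b(u)=\Psi''(\langle\nu(u),x(\tilde t)-x(u)\rangle)$, we have
$$\xi'(\tilde t)=x'(\tilde t)+S^{-3}\int_{1/2}^{\Lambda-1/2}b(u)\langle\nu(u),x'(\tilde t)\rangle\,\nu(u)\,du.\tag{4.3}$$
By Lemma 4.2(iv), $b(u)\neq0$ implies $|u-\tilde t|\le S^2$. Hence $\int b\le2/S$ and $|\xi'|\le3M^3S^{-4}$. For such $u$ we also have $|\nu(u)-\nu(t)|\le2MS^2$, while $|x(s)-x(t)|\le2M\omega(s-t)$. So, for small $S$, Lemma 4.2(iv) gives
$$\operatorname{sgn}(s-t)\langle\nu(u),x(s)-x(t)\rangle\ge\tfrac S2\,\omega(s-t),\qquad\langle\nu(u),x'(\tilde t)\rangle\ge\tfrac S2.$$

We claim that
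$$\operatorname{sgn}(s-t)\langle\xi'(\tilde t),x(s)-x(t)\rangle\ge\tfrac12\,\omega(s-t).\tag{4.4}$$
The integral in (4.3) contributes at least $(4S)^{-1}\omega(s-t)\int b\ge0$ to the left side. On the first and last edges, $x'=(1,0)$ contributes at least $\omega(s-t)/2$, by Lemma 4.2(ii). On the other edges, $x'$ contributes at least $-2M^2\omega(s-t)$. There $\int b\ge M^{-2}$, because the argument of $\Psi''$ has absolute value at most $M^2|u-\tilde t|$. Thus (4.4) holds for small $S$.

The integer $P=S^{-2}+1$ is odd, and so is $\Lambda$. Put
$$N=P\Lambda,\qquad\rho=2P\sqrt e,\qquad X(t)=\rho\,x(t/P),\qquad g(z)=\rho^2g_0(z/\rho).$$
Then $\Xi(t)=\rho\,\xi(t/P)$, and (i) follows from (4.4), since $\rho^2/(2P^2)\ge e$. The choice of $n$ gives the lower bound on $N$. Using $1-\mu<1/2$, we find that each of
$$\rho,\qquad Ne^{1-\mu},\qquad N\rho|\Xi'|e^{-\mu},\qquad\sup|\nabla g|$$
is at most $C\eta$. By (4.2),
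$$|\nabla g(z)-\nabla g(z')|\le C\Lambda S^{-6}\min\{\rho,|z-z'|\}\le C\Lambda S^{-6}\rho^{2-\beta}|z-z'|^{\beta-1}\le C\eta|z-z'|^{\beta-1}.$$
This proves (ii) and (iii). Finally, $\langle\nu(u),x(u)\rangle=F(u)\in[-3/2,3/2]$ on the interval of integration. By Lemma 4.2(iii), the argument of $\Psi$ is at most $-1/4$ on the set where $g$ is asserted to vanish, and at least $1/4$ on the set where it is asserted to be affine. This gives (iv). □

**Lemma 4.4.** *Let $G=\frac12|\cdot|^2+g$ on $\mathbb R^r$, where $g$ is convex and $\nabla g$ is $(\beta-1)$-Hölder. There are $T,\kappa>0$ and a norm on $\mathbb R\times\mathbb R^r$ for which $h=\|\cdot\|^p/p$ has the following properties: $h-\kappa|\cdot|^p$ is convex, $\nabla h$ is $(\beta-1)$-Hölder on bounded sets, and*
$$h(s,x)=s^p\big(T+G(x/s)\big)\qquad\text{for }s>0,\ |x|\le s.$$

*Proof.* On the ball $|x|\le4$, put $H(x)=T+G(x)-\kappa(1+|x|^2)^{p/2}$. Choose $\kappa$ so small that $H-\frac14|\cdot|^2$ is convex there. Let $T$ be large, and for $x,y$ in the ball put $a=\langle\nabla H(x),y-x\rangle/H(x)$. Then $|a|\le1$ and $H(x)a^2\le\frac14|y-x|^2$. Therefore
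$$H(x)(1+a/p)^p\le H(x)(1+a+a^2)\le H(y).$$
This is the tangent inequality for $H^{1/p}$, which is consequently convex.

So $R_1(s,x)=|s|H(x/s)^{1/p}$ is convex on each half of the double cone $|x|<4|s|$. Put $R_2(s,x)=\frac12T^{1/p}|(s,x)|$. For large $T$, we have $R_1\ge\frac43R_2$ when $|x|\le|s|$, and $R_2\ge\frac43R_1$ when $3|s|\le|x|<4|s|$. Take a smooth probability density $\chi$ with mean $1$ and support in $[3/4,4/3]$. Define
$$R_0=\int\max\{tR_1,R_2\}\chi(t)\,dt$$
on the double cone, and $R_0=R_2$ elsewhere. The integral is a smooth, convex, nondecreasing and homogeneous function of $(R_1,R_2)\in(0,\infty)^2$. It equals $R_1$ for $|x|\le|s|$ and $R_2$ for $|x|\ge3|s|$.

Thus $R_0$ is even and homogeneous, and away from the origin it is positive and locally convex. Hence it is a norm. Take $h=R_0^p+\kappa|\cdot|^p$. Its gradient is locally $(\beta-1)$-Hölder away from the origin and is homogeneous of degree $p-1\ge1$. All the assertions follow. □

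### 4.2. Bregman projections

For a bounded path $\gamma\colon[0,\infty)\to E$, let $K(t)$ be the closed convex hull of $\gamma([t,\infty))$.

**Lemma 4.5.** *There is $C_\beta$, depending only on $\beta$, with the following property. For every $d>C_\beta^3$, there are a $d$-dimensional $p$-uniformly convex space $E$ with smoothness of power type $\beta$, times $0=t_0<t_1<\cdots\to\infty$ and a bounded continuous path $\gamma$, with constant velocity $\gamma'_j\ne0$ on $[t_j,t_{j+1}]$, such that:*

(i) *$h$ is $C^2$ near every point of $\gamma$, and $\gamma(0)\notin K(t)$ for $t>0$;*

(ii) *there are $c_j>0$ such that, for $t,\tilde t\in[t_j,t_{j+1}]$ and $z\in K(t)$,*
$$\langle\nabla^2h(\gamma(\tilde t))\gamma'_j,\ z-\gamma(t)\rangle\ge c_j\|z-\gamma(t)\|;$$

(iii) *$\sum_j\|\gamma(t_{j+1})-\gamma(t_j)\|^\alpha=\infty$ for $0<\alpha\le p(1-C_\beta d^{-1/3})$.*

*Proof.* Fix positive integers $L,\ell_1,\dots,\ell_L$, to be chosen in Step 4. Let $m_i$ and $\theta_i$ correspond to $\ell_i$, and let $M$ be the largest of the constants in Lemma 4.2. The path has components at *levels* $0,\dots,L+1$ and is built in *stages* $b=1,2,\dots$.

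**Step 1: The space.** For each stage choose a small $e_{0,b}\le4^{-b}$, and define $e_{i,b}$ for $1\le i\le L$ by $e_{i,b}^\mu=e_{i-1,b}$. Apply Lemma 4.3 with $\ell=\ell_i$, $e=e_{i,b}$ and $\delta=2^{-b}/(100(8+2M))$. This gives $\rho_{i,b},N_{i,b},X_{i,b},g_{i,b}$. Put $a_b=(e_{L,b}/(100p))^{1/p}$. By choosing $e_{0,b}$ successively small enough, we also arrange that $\rho_{i,b+1}\le\rho_{i,b}/2$ and $a_{b+1}\le a_b/2$.

Fix $i$. Translate each polygon $X_{i,b}$, together with $g_{i,b}$, along the first axis so that $X_{i,1}$ starts at $0$ and each later polygon starts where the previous one ends. The polygons of stages $b,b+1,\dots$ form a set of diameter at most $(8+2M)\rho_{i,b}$. In particular, all polygons lie in the open unit ball. Every $g_{i,b}$ vanishes at $0$, so by Lemma 4.3(iii) the function
$$G_i=\tfrac12|\cdot|^2+\sum_bg_{i,b}$$
satisfies the hypotheses of Lemma 4.4.

By Lemma 4.3(iv), the functions of stages before $b$ are affine near $X_{i,b}$. Those of later stages all vanish on the neighborhood $X_{i,b}(N_{i,b})+(\rho_{i,b+1}/4,0)-W$ of this polygon. Hence $G_i$ is smooth near $X_{i,b}$, with Hessian $I+\nabla^2g_{i,b}$.

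Let $Y_i$ be the space of dimension $m_i+2$ which Lemma 4.4 associates with $G_i$. We place the polygons in its hyperplane $s=1$, where $h$ equals $G_i$ plus a constant on the unit ball. Let $E$ be the $\ell_p$-sum
$$E=\mathbb R\oplus Y_1\oplus\dots\oplus Y_L\oplus\mathbb R.$$
Its function $h$ is the sum of those of the summands. By Lemma 4.4 and Clarkson's inequality for $|\cdot|^p$,
$$h(x)+h(y)-2h\big(\tfrac{x+y}2\big)\ge c\|x-y\|^p.$$
So $E$ is $p$-uniformly convex. The gradient of its norm is $(\beta-1)$-Hölder near the unit sphere, so $E$ has smoothness of power type $\beta$.

**Step 2: The path.** At level $0$, the polygon of stage $b$ is the single edge from $2-2^{1-b}$ to $2-2^{-b}$. At level $L+1$, it is the single edge from $a_b$ to $a_{b+1}$. For these two levels put $\Xi=X^{p-1}$.

We now fix $b$, omit it from the subscripts, and put $e_{L+1}=0$. The inequality of Lemma 4.3(i) holds at every level $i$, with $e=e_i$. Moreover, for $1\le i\le L+1$ and any points $Z,Z'$ of the level $i$ polygons of stages $b,b+1,\dots$,
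$$N_i|\langle\Xi_i',Z-Z'\rangle|\le\frac{e_{i-1}}{100},\qquad N_ie_i\le\frac{e_{i-1}}{100}.\tag{4.5}$$
For $i\le L$, this is Lemma 4.3(ii). For $i=L+1$, it follows from the definition of $a_b$.

On $[b-1,b]$, let the level $i$ component of $\gamma$ be $\gamma^i(t)=X_i(u_i(t))$, with $u_i$ defined as follows. Put $u_0(t)=t-b+1$. Call a closed time interval an *$i$-interval* if $u_i$ runs linearly through one edge during it. On the middle third of each $(i-1)$-interval, let $u_i$ run linearly through all of $[0,N_i]$. These runs go alternately upward and downward, beginning upward, and $u_i$ is constant at all other times.

The number $N_0\cdots N_{i-1}$ of runs is odd. So $u_i$ goes from $0$ to $N_i$ during the stage, and $\gamma$ is continuous on $[0,\infty)$. Let $\{t_j\}$ list the endpoints of the $i$-intervals of all levels and stages. Since $\gamma^0$ is strictly increasing, $\gamma'_j\neq0$ and $\gamma(0)\notin K(t)$ for $t>0$. Together with Step 1, this proves (i).

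**Step 3: Proof of** (ii). Let $t,\tilde t$ belong to a piece $[t_j,t_{j+1}]$ of stage $b$, and let $s\ge t$. The levels that move on this piece are $0,\dots,r$ for some $r$. For $i\le r$, let $I_i$ be the $i$-interval containing the piece, and put $q_i=|u_i'|$. Then $q_0=1$ and $q_i=3N_iq_{i-1}$, and $I_i$ lies in the middle third of $I_{i-1}$. We have
$$\langle\nabla^2h(\gamma(\tilde t))\gamma_j',\gamma(s)-\gamma(t)\rangle=\sum_{i=0}^rT_i,\qquad T_i=u_i'\,\langle\Xi_i'(u_i(\tilde t)),\gamma^i(s)-\gamma^i(t)\rangle .$$
By (4.5), both $|T_i|$ and $q_ie_i$ are at most $\frac3{100}q_{i-1}e_{i-1}$ for $i\ge1$. Consequently, for every level $k\le r$,
$$\sum_{i>k}|T_i|\le\frac{q_ke_k}6.\tag{4.6}$$
Also, $T_0\ge2^{-b}(\gamma^0(s)-\gamma^0(t))\ge2^{-2b-1}\omega(s-t)$. If $i\ge1$ and $s\in I_{i-1}$, then $u_i$ is monotone on $[t,s]$, and Lemma 4.3(i) gives
$$T_i\ge q_ie_i\,\omega(u_i(s)-u_i(t))\ge0.\tag{4.7}$$

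If $s\in I_i$ for all $i<r$, then every $T_i$ is nonnegative. Otherwise, let $k<r$ be the least index with $s\notin I_k$. Then $T_0,\dots,T_k\ge0$. The time $t$ lies in the middle third of $I_k$, and $s$ lies beyond $I_k$. Hence $T_k\ge q_ke_k/3$, by (4.7) if $k\ge1$ and by the bound on $T_0$ if $k=0$. In view of (4.6), in every case
$$\sum_iT_i\ge\tfrac12T_0\ge2^{-2b-2}\omega(s-t).$$

Since $\gamma$ is bounded and locally Lipschitz, the right side is at least $c_j\|\gamma(s)-\gamma(t)\|$ for some $c_j>0$. This proves (ii) for $z=\gamma(s)$. The points $z$ satisfying the inequality in (ii) form a closed convex set, so it holds on $K(t)$.

**Step 4: Proof of** (iii). Each $(L+1)$-interval of stage $b$ is a single piece, on which $\gamma$ moves a distance at least $a_b/2$. Since $e_i=e_L^{\mu^{L-i}}$, Lemma 4.3(ii) shows that the number of these pieces is
$$N_1\cdots N_L\ge c\,e_L^{-\Theta},\qquad\Theta=(1-\mu)\sum_{i=1}^L\mu^{L-i}\theta_i.$$
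So stage $b$ contributes at least $c\,e_L^{\alpha/p-\Theta}$ to the sum in (iii), with $c$ independent of $b$. The sum therefore diverges for $\alpha\le p\Theta$.

Given $\ell\ge1$, let $L$ be the least positive integer with $\mu^L\le1/\ell$, and put $\ell_i=\lceil\ell\mu^{(L-i)/2}\rceil$. By (4.1),
$$1-\Theta\le\mu^L+\frac{78}\ell(1-\mu)\sum_{j\ge0}\mu^{j/2}\le\frac{157}\ell,\qquad\dim E=2+\sum_{i=1}^L(m_i+2)\le C'\ell^3,$$
where $C'$ depends only on $\beta$. Take $\ell=\lfloor(d/C')^{1/3}\rfloor$. To reach dimension $d$, add copies of $\mathbb R$ to the $\ell_p$-sum, with $\gamma$ constant in them. The lemma follows with $C_\beta=314\,(C')^{1/3}$. □

**Theorem 4.6.** *Let $p\ge2$, $1<\beta<2$ and $d>C_\beta^3$. There are a $d$-dimensional $p$-uniformly convex space $E$ with smoothness of power type $\beta$ and a sequence (1.1) in $E$, with compact convex sets $D_n$, such that*
$$\sum_n\|x_{n+1}-x_n\|^\alpha=\infty\qquad\text{for all }0<\alpha\le p\big(1-C_\beta d^{-1/3}\big).$$

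*Proof.* In Lemma 4.5, put $x_n=\gamma(t_n)$ and $D_n=K(t_{n+1})$. These compact sets decrease, so they have a common point. Take $t=t_{n+1}$ in Lemma 4.5(ii) and integrate over $\tilde t\in[t_n,t_{n+1}]$. We get $\langle z-x_{n+1},Jx_{n+1}-Jx_n\rangle\ge0$ for $z\in D_n$. By Lemma 2.1, $x_{n+1}=\Pi_{D_n}x_n$, and Lemma 4.5(iii) completes the proof. □

### 4.3. The parallel extragradient method

Let $\varphi\colon E\to\mathbb R$ be convex. In [14, Algorithm 3.3], take $E_1=C_i=E$, $Q_j=E_2$, $g_j=0$ and $f_i(x,y)=\varphi(y)-\varphi(x)$ for all $i,j$. These bifunctions are monotone and satisfy conditions (A1)–(A5) of [14]. The $\Delta$-Lipschitz-type condition holds with arbitrary positive constants, because $f_i(x,y)+f_i(y,z)=f_i(x,z)$.

Use the same step size $\lambda_n$ for all $i$, where
$$0<\inf_n\lambda_n\le\sup_n\lambda_n<1.\tag{4.8}$$
The steps in $E_2$ then impose no constraint, and the algorithm reads
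$$\begin{aligned}y_n&=\operatorname*{arg\,min}_y\{\lambda_n\varphi(y)+\Delta(x_n,y)\},&Jz_n&=\lambda_nJx_n+(1-\lambda_n)Jy_n,\\ D_n&=\{x:\Delta(z_k,x)\le\Delta(x_k,x),\ 1\le k\le n\},\quad&x_{n+1}&=\Pi_{D_n}x_n.\end{aligned}\tag{4.9}$$
The Bregman proximal point method is $x_{n+1}=y_n$.

We make these methods follow the path of Lemma 4.5. The use of rapidly decreasing weights for such a purpose is familiar from Baillon's example [3]; see also [9].

**Lemma 4.7.** *Fix step sizes satisfying (4.8). Let $K_1\supseteq K_2\supseteq\cdots$ be nonempty compact convex sets, $x_0\notin K_1$ and $r_k>0$. There are a convex function $\varphi\colon E\to[0,\infty)$ with zero set $\bigcap_kK_k$ and indices $0=n_0<n_1<\cdots$ such that the iterates (4.9) satisfy, for $k\ge1$,*
$$\operatorname{dist}(x_{n_k},K_k)\le r_k,\qquad\Delta(x_{n_k},z)\le\Delta(x_{n_{k-1}},z)\quad\forall\,z\in K_k.$$
*The same statement holds for the proximal point method.*

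*Proof.* First run the method on $\varphi_k=\max_{i\le k}\epsilon_i\operatorname{dist}(\cdot,K_i)^2$, where $0<\epsilon_i\le1$. Let $z\in K_k$. Since $Jx_n-Jy_n\in\lambda_n\partial\varphi_k(y_n)$, (2.1) gives
$$\Delta(y_n,z)\le\Delta(x_n,z)-\sigma_n,\qquad\sigma_n=\Delta(x_n,y_n)+\lambda_n\varphi_k(y_n).\tag{4.10}$$
By convexity of $\Delta(x,z)$ in $Jx$,
$$\Delta(z_n,z)\le\Delta(x_n,z)-(1-\lambda_n)\sigma_n.\tag{4.11}$$
Thus $K_k\subseteq D_n$. By Lemma 2.1, $\Delta(x_n,z)$ is nonincreasing and $\Delta(x_n,x_{n+1})\to0$. Since $x_{n+1}\in D_n$, also $\Delta(z_n,x_{n+1})\to0$. So $\{x_n\}$ is bounded and $z_n-x_n\to0$. Now (4.11) gives $\sigma_n\to0$, and therefore $\operatorname{dist}(x_n,K_k)\to0$.

Next, no $x_n$ or $y_n$ lies in $K_k$. Indeed, $\partial\varphi_k=\{0\}$ on $K_k$, so $y_n\in K_k$ would imply $x_n=y_n$. If $x_0,\dots,x_n\notin K_k$, it follows that $\sigma_0,\dots,\sigma_n>0$, and (4.11) shows that $K_k$ lies in the interior of $D_n$. The point $x_{n+1}$ is either $x_n$ or a boundary point of $D_n$, so $x_{n+1}\notin K_k$. For the proximal point method, all these conclusions follow directly from (4.10) and $\partial\varphi_k=\{0\}$ on $K_k$.

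We now choose the weights, starting with $\epsilon_1=1$. In the run on $\varphi_k$, choose $n_k>n_{k-1}$ with $\operatorname{dist}(x_{n_k},K_k)\le r_k$. Since $\varphi_k(y_n)>0$, we can choose $\epsilon_{k+1}$ such that
$$\epsilon_{k+1}\operatorname{dist}(y_n,K_{k+1})^2\le\varphi_k(y_n)\qquad\text{for }n<n_k.$$
Increasing a function without changing its value at $y_n$ does not change the minimizer $y_n$ in (4.9). Hence the runs on $\varphi_k$, on all later $\varphi_i$, and on the finite convex function $\varphi=\sup_i\varphi_i$ agree up to $x_{n_k}$. This $\varphi$ has the required properties. □

**Theorem 4.8.** *Let $E$ be the space constructed for Theorem 4.6, and let the step sizes satisfy (4.8). There are a starting point and a convex function $\varphi\colon E\to\mathbb R$ with a minimizer such that the parallel extragradient iterates (4.9) satisfy*
$$V_\alpha(\{x_n\})=\infty\qquad\text{for all }0<\alpha\le p\big(1-C_\beta d^{-1/3}\big).$$
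*The same statement holds for the Bregman proximal point method.*

*Proof.* Divide each interval $[t_j,t_{j+1}]$ of Lemma 4.5 into equal parts of a length $\delta_j$ to be chosen. Let $0=s_0<s_1<\cdots$ be all the division points. Apply Lemma 4.7 with $x_0=\gamma(0)$, $K_k=K(s_k)$ and $r_k=s_{k+1}-s_k$. Put $w_k=x_{n_k}$ and $\Phi_k=\Delta(w_k,\gamma(s_k))$, so that $\Phi_0=0$.

Suppose that $[s_k,s_{k+1}]\subseteq[t_j,t_{j+1}]$, and write $a=\gamma(s_k)$ and $a'=\gamma(s_{k+1})$. Since $a'\in K_{k+1}$, Lemma 4.7 and (2.1) give
$$\Phi_{k+1}\le\Delta(w_k,a')=\Phi_k+\Delta(a,a')-\delta_j\langle\gamma_j',Jw_k-Ja\rangle .$$
The function $h$ is $C^2$ near the compact segment $\gamma([t_j,t_{j+1}])$. Thus $\Delta(a,a')\le C\delta_j^2$, where constants now depend on $j$. If $w_k$ is close enough to $a$, then $\Phi_k\le C\|w_k-a\|^2$ and
$$\langle\gamma'_j,Jw_k-Ja\rangle\ge\langle\nabla^2h(a)\gamma_j',w_k-a\rangle-\frac{c_j}2\|w_k-a\|\ge\frac{c_j}2\|w_k-a\|-C\delta_j.$$
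The last inequality uses Lemma 4.5(ii) and $\operatorname{dist}(w_k,K(s_k))\le\delta_j$. In view of (2.2), there are $A_j,B_j,\eta_j>0$, independent of the subdivision, such that
$$\Phi_k\le\eta_j\quad\Longrightarrow\quad\Phi_{k+1}\le\Phi_k-2A_j\delta_j\sqrt{\Phi_k}+B_j\delta_j^2.\tag{4.12}$$

Decrease $\eta_j$ so that $\sqrt{\eta_j}<A_j(t_{j+1}-t_j)/2$, and so that $(\eta_j/\tau)^{1/p}$ is at most a quarter of the length of each piece of $\gamma$ adjacent to $t_j$. Then choose $\delta_j$ so small that
$$\zeta_j:=(B_j\delta_j/A_j)^2+B_j\delta_j^2\le\min\{\eta_j,\eta_{j+1}\}.$$

Assume that $\Phi_k\le\eta_j$ when $s_k=t_j$. By (4.12), each step in $[t_j,t_{j+1}]$ is of one of two kinds. If $\sqrt{\Phi_k}>B_j\delta_j/A_j$, then $\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k}-A_j\delta_j/2$. Otherwise $\Phi_{k+1}\le\zeta_j$. Both kinds preserve the bound $\eta_j$. By the choice of $\eta_j$, a step of the second kind must occur, and from then on $\Phi_k\le\zeta_j$ on this interval. Hence $\Phi_k\le\eta_{j+1}$ when $s_k=t_{j+1}$.

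By induction and (2.2), the iterates have a subsequence whose $j$-th term is within $(\eta_j/\tau)^{1/p}$ of $\gamma(t_j)$. Its increments are at least $\frac12\|\gamma(t_{j+1})-\gamma(t_j)\|$, and the theorem follows from Lemma 4.5(iii). □

*Remark* 4.9. Theorem 4.6 concerns consecutive steps, whereas Theorem 4.8 concerns the variation. The latter excludes every estimate $\|x_n-x_m\|^\alpha\le\Phi_n-\Phi_m$ $(n\le m)$ with $\Phi_n\ge0$ in the stated range of $\alpha$, even if $\Phi_n$ is allowed to depend on the problem. The iterates still converge, by Theorem 3.2.

## 5. Conclusions

We have shown that, for nested Bregman projections in $p$-uniformly convex and uniformly smooth spaces, the exponent $p$ in (1.3) can be lowered in each fixed dimension, but cannot be lowered in all finite dimensions at once. The relative gain in dimension $d$ is at least $2/(d+3)$ and at most $Cd^{-1/3}$. The same bounds hold for the variation of the parallel extragradient iterates of [14], and smoothness of any fixed power type below $2$ changes only the constant $C$. We have not determined the exact order in $d$ in (1.4), and our construction does not cover smoothness of power type $2$.
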